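\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Know}{\mathit{Know}}

\title{One Against All Must Decide by Parity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which consensus protocols can an honest agent trust if the other $n-1$ agents conspire in favor of some value? Suppose that the inputs are independent and that every input value has positive probability. Afek, Harel, Jacob-Fanani and Sulamy proved that an $(n-1)$-resilient equilibrium then requires uniform binary inputs and odd $n$, and must decide the XOR of the inputs. We derive all of these conclusions from one recurrence. The proof takes half a page and covers randomized protocols in any synchronous or asynchronous network.

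We also give a short proof of their equivalence between deterministic equilibria and Resilient Input Sharing, in synchronous networks of known topology. This second result concerns protocols in which an agent hears nothing new from agents that may already know its input. The original proof takes that property for granted, and we state it as a hypothesis.
\end{abstract}

\section{Introduction}

A rational agent follows a distributed protocol only as long as it cannot gain by doing something else. In consensus, the gain is a better chance that the agent's favorite value is decided. A protocol is an \emph{$(n-1)$-resilient equilibrium} if no coalition that leaves out at least one of the $n$ agents can gain by deviating.

The main theorem of Afek, Harel, Jacob-Fanani and Sulamy \cite{AHJS} says that this requirement leaves a single decision rule, the XOR of an odd number of uniform bits. Their proof has three separate stages. It first shows that the inputs are uniform. It then uses uniformity in an induction for the binary case. Finally, it excludes three or more values by a case analysis.

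We observe that the induction can come first, with no knowledge of the distribution or of the number of values. The probability of deciding $v$ turns out to depend only on how many agents hold $v$. It is $0$ if nobody does, $1$ if one agent does, and $2-1/p$ if two do, where $p$ is the probability of the input $v$. So every value has probability at least $\frac12$, and the rest of the theorem can be read off.

The same paper goes on to relate deterministic equilibria to a problem called Resilient Input Sharing (RIS). To extract all inputs from an XOR protocol, it attaches message histories to the messages and proves, by splicing runs, that the histories encode the inputs. We instead run $n$ copies of the protocol. In each copy one agent enters its input and all others enter $0$, so there is nothing to decode.

\subsection{Our Contributions}

Throughout, the inputs are independent and every value has positive probability.
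\begin{description}
\item[(\S\ref{sec:necessary})] A single argument shows that any $(n-1)$-resilient equilibrium has binary uniform inputs, uniform output and odd $n$, and decides the XOR. This gives Theorems 3.1, 3.3, 3.4 and 4.2 and Corollary 3.2 of \cite{AHJS} at full strength.

\item[(\S\ref{sec:iff})] Call a deterministic protocol \emph{guarded} if no agent receives new information from an agent that may already know its input. In a synchronous network of known topology, a guarded $(n-1)$-resilient equilibrium for binary consensus exists iff $n$ is odd, the inputs are uniform, and deterministic RIS is possible.
\end{description}
Theorem 5.1 of \cite{AHJS} is printed without the word ``guarded''. Its proof relies on the assertion, made in Section 5.1 there, that every equilibrium has this property. Read literally, the assertion is false (see \S\ref{sec:discussion}). We need the hypothesis only for the necessity of RIS, and in that one implication we prove less than the printed statement.

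\subsection{Related Work}

Abraham, Dolev and Halpern \cite{ADH} studied leader election among rational agents, and Afek et al.\ \cite{AGLS} proposed an XOR-based consensus protocol in that setting. Jacob-Fanani and Harel \cite{JH} showed, assuming uniform binary inputs, that the XOR is forced and that $n$ must be odd. The general theorem is due to \cite{AHJS}, and we know of no other proof of it.

Lemma~\ref{lem:balance} below is Lemma 3.6 of \cite{AHJS}. We reprove it with a single deviation, which already appears in \cite{JH}. Both papers use induction on the number of ones. Our change is to count the occurrences of an arbitrary value under an arbitrary distribution, which makes the other two stages unnecessary.

RIS and the notion of a knower come from \cite{AHJS}; the requirement resembles simultaneous broadcast \cite{CGMA}. Our reduction combines two classical devices: sending a bit through a parity computation in which everyone else enters $0$ \cite{Chaum}, and running one broadcast per agent, as in interactive consistency \cite{PSL}. What we check is that their combination preserves guardedness.

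\section{Model}

There are $n\ge2$ agents, which form the nodes of a graph $G=(V,E)$ and exchange messages over its links. Agent $i$ has an input $I_i\in\{0,\dots,r-1\}$, where $r\ge2$. The inputs are independent, and each takes each of the $r$ values with positive probability. They need not be identically distributed. An agent either decides a value or aborts by outputting $\bot$.

\begin{definition}[Consensus]
An outcome is \emph{legal} if all agents decide (termination), they decide the same value (agreement), and some agent has this value as its input (validity). Other outcomes are \emph{erroneous}. A \emph{consensus protocol}, when followed by everyone, yields a legal outcome with probability $1$ on every input vector.
\end{definition}

In \S\ref{sec:necessary} the protocol may be randomized and the network may be asynchronous. In the asynchronous case, probabilities refer to an arbitrary fixed scheduler.

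\subsection{Coalitions}

An agent's utility for a legal outcome depends on the value decided. As in \cite{ADH,AHJS}, we assume \emph{solution preference}: an erroneous outcome is worth no more than any legal one. An agent \emph{prefers $v$} if its utility is $1$ when $v$ is legally decided and $0$ otherwise. A coalition may plan its deviation beforehand, but during the execution it has only the links of $G$.

\begin{definition}[Equilibrium]
A consensus protocol is an \emph{$(n-1)$-resilient equilibrium} if the following holds for all utilities as above, every coalition $C$ with $1\le|C|\le n-1$, and every vector of inputs of $C$. When the agents outside $C$ follow the protocol, no deviation of $C$ raises the expected utility of all its members.
\end{definition}

Expectations are conditioned on the inputs of the coalition, as in \cite[Lemma 3.5]{AHJS}.

\subsection{Notations}

\begin{itemize}
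\item $I$ is the input vector, and $I_{-i}$ is the vector of inputs of $V\setminus\{i\}$.
\item $D$ is the common decision when everyone follows the protocol.
\item For a binary vector $x$, the vector $x^i$ is $x$ with bit $i$ flipped. The all-zero vector is $\mathbf 0$, so $\mathbf 0^i$ has a single $1$, at agent $i$.
\end{itemize}

\section{Necessary Conditions for $(n-1)$-resilient Consensus}
\label{sec:necessary}

\begin{theorem}[\cite{AHJS}]
\label{thm:main}
Let $n,r\ge2$, and let the inputs be independent, with every value having positive probability. In any $(n-1)$-resilient equilibrium for consensus:
\begin{enumerate}
\item $r=2$ and every input is uniform;
\item $D=\bigoplus_{i\in V}I_i$ with probability $1$, so $D$ is uniform given any $n-1$ inputs;
\item $n$ is odd.
\end{enumerate}
\end{theorem}

\subsection{One Recurrence}

The equilibrium condition enters only through the following lemma, proved in \S\ref{sec:balance}.

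\begin{lemma}
\label{lem:balance}
Under the assumptions of Theorem~\ref{thm:main}, for every agent $i$, vector $s$ and value $v$,
\[
P[D=v\mid I_{-i}=s]=P[I_i=v].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a value $v$ and let $p=P[D=v]$. Averaging the lemma over $s$ gives $P[I_i=v]=p$ for every $i$, so $p>0$. Define
\[
c_0=0,\qquad c_k=1-\frac{1-p}{p}\,c_{k-1}.
\]
We claim that $P[D=v\mid I=x]=c_k$ whenever $v$ occurs exactly $k$ times in $x$. For $k=0$ this is validity. For $k\ge1$, choose $i$ with $x_i=v$. Replacing $x_i$ by any other value leaves $k-1$ occurrences of $v$. By induction, the lemma with $s=x_{-i}$ therefore reads
\[
p\cdot P[D=v\mid I=x]+(1-p)\,c_{k-1}=p,
\]
which is the claim.

Now $c_1=1$ and $c_2=2-1/p$. Since $n\ge2$, the number $c_2$ is a probability, so $p\ge\frac12$. This holds for each of the $r\ge2$ values, so $r=2$ and $p=\frac12$. The recurrence becomes $c_k=1-c_{k-1}$, that is, $c_k=k\bmod 2$. For $v=1$ this says that $D$ is the XOR of the inputs. Finally, validity gives $c_n=1$, so $n$ is odd.
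\end{proof}

\subsection{Proving Lemma~\ref{lem:balance}}
\label{sec:balance}

\begin{proof}
Let the coalition $V\setminus\{i\}$ have inputs $s$ and prefer $v$. Following the protocol gives each member expected utility $P[D=v\mid I_{-i}=s]$. Suppose instead that every member runs the protocol with input $v$. Whenever $I_i=v$, this is an execution on the all-$v$ vector, so everyone decides $v$. The outcome is legal, because $v$ is the true input of $i$. By equilibrium and independence,
\[
P[D=v\mid I_{-i}=s]\ \ge\ P[I_i=v].
\]
Both sides sum to $1$ over $v$, so equality holds for every $v$.
\end{proof}

\section{Necessary and Sufficient Conditions for Guarded Deterministic Consensus}
\label{sec:iff}

\begin{theorem}
\label{thm:iff}
In a synchronous network of known topology, a guarded deterministic $(n-1)$-resilient equilibrium for binary consensus exists iff:
\begin{enumerate}
\item $n$ is odd;
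\item the inputs are uniform;
\item the network has a deterministic RIS algorithm.
\end{enumerate}
\end{theorem}

\subsection{The Resilient Input Sharing Problem}

In this section inputs are bits, and protocols are deterministic and proceed in rounds $0,\dots,T-1$. The \emph{view} of an agent at time $t$ consists of its input and the messages it received before round $t$. This view determines what the agent sends on each link in round $t$, where silence counts as one of the possible messages. The \emph{final view}, at time $T$, determines the output. \emph{Run $x$} is the execution in which the input vector is $x$ and everyone follows the protocol.

Let $d_i$ denote distance in $G-i$. Say that the message sent by $i$ to its neighbor $k$ in round $u$ \emph{can reach $j$ by time $t$} if $u+d_i(k,j)<t$. We use the following standard fact.
\begin{itemize}
\item[$(*)$] Fix arbitrary inputs and deterministic programs for the agents other than $i$. Then the view of $j\ne i$ at time $t$ is determined by those messages of $i$ that can reach $j$ by time $t$.
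\end{itemize}
This follows by induction on $t$. The view of $j$ at time $t$ is determined by what $i$ sent to $j$ in round $t-1$ and by the views at time $t-1$ of $j$ and its neighbors in $G-i$.

The next two definitions make precise the notions in Sections 5.1 and 5.3 of \cite{AHJS}. A coalition that has fixed its own inputs learns $I_i$ by telling two runs apart, and a message is not new if its receiver could have predicted it.

\begin{definition}[Knowers]
$\Know_x(i,t)$ is the set of agents $j\ne i$ such that some message of $i$ that can reach $j$ by time $t$ differs between runs $x$ and $x^i$. Note that $\Know_x(i,t)=\Know_{x^i}(i,t)$.
\end{definition}

\begin{definition}[Guarded protocols and RIS]
A protocol is \emph{guarded} if, whenever an agent $i$ has the same view at time $t$ in runs $x$ and $y$, every neighbor in $\Know_x(i,t)$ sends $i$ the same round-$t$ message in both runs. An \emph{RIS algorithm} is a guarded protocol in which each agent's final view determines the whole input vector.
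\end{definition}

\subsection{A Guarded XOR Protocol Implies RIS}

\begin{lemma}
\label{lem:copies}
If $G$ has a guarded protocol $A$ in which every agent outputs the XOR of the inputs, then $G$ has an RIS algorithm.
\end{lemma}

\begin{proof}
Run $n$ copies of $A$ in parallel, one for each agent $\ell$. In copy $\ell$, agent $\ell$ enters $I_\ell$ and everyone else enters $0$. Copy $\ell$ outputs $I_\ell$, so every agent learns all inputs.

Flipping $I_i$ affects only copy $i$, which it switches between runs $\mathbf 0$ and $\mathbf 0^i$ of $A$. Hence, on every input, the knowers of $i$ at time $t$ form the set $\Know_{\mathbf 0}(i,t)$ of $A$. Let $j$ be a neighbor of $i$ in this set, and let $i$ have the same view at time $t$ on inputs $x$ and $y$.

If $x_\ell=y_\ell$, copy $\ell$ is identical on the two inputs. Otherwise its two executions are runs $\mathbf 0$ and $\mathbf 0^\ell$ of $A$, and $i$ has the same view at time $t$ in both. Since $A$ is guarded, $j$ sends $i$ the same round-$t$ message in both. So the messages agree in every copy, and the combined protocol is guarded.
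\end{proof}

\subsection{Completing the Proof}

For the converse we show that, in a guarded protocol, a coalition that escapes detection is committed to one input vector.

\begin{lemma}
\label{lem:commit}
Let $i$ follow a guarded protocol, and fix arbitrary inputs and deterministic programs for the other agents. Let $E_b$ be the execution with $I_i=b$. Suppose that the final view of $i$ in $E_0$ is that of a run $x$, and its final view in $E_1$ is that of a run $y$. Then $i$ has the same final view in runs $y$ and $x^i$.
\end{lemma}

\begin{proof}
Agent $i$ has input $1$ in both $y$ and $x^i$. Suppose that it receives different messages in these runs, for the first time in round $t$, say from $j$. Its views at time $t$ agree, so guardedness gives $j\notin\Know_{x^i}(i,t)$.

Before round $t$, agent $i$ sends in $E_0$ what it sends in run $x$, and in $E_1$ what it sends in run $x^i$. As $j$ is not a knower, the messages of $i$ that can reach $j$ by time $t$ are the same in all four executions. Write $m(\cdot)$ for the round-$t$ message from $j$ to $i$. By $(*)$, we have $m(E_0)=m(E_1)$ and $m(x)=m(x^i)$. Thus
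\[
m(y)=m(E_1)=m(E_0)=m(x)=m(x^i),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}, $\Rightarrow$]
Theorem~\ref{thm:main} gives conditions 1 and 2, and shows that the protocol computes the XOR. Lemma~\ref{lem:copies} gives condition 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}, $\Leftarrow$]
Run the RIS algorithm. An agent whose final view is that of a run $x$ decides $\bigoplus_\ell x_\ell$, and an agent whose view occurs in no run aborts. This protocol is guarded. It solves consensus, since the XOR of an odd number of bits equals one of them.

Consider any deviation of a coalition $C$, and choose $i\notin C$. Fix the inputs and coin tosses of all agents other than $i$; the bit $I_i$ is still uniform. By Lemma~\ref{lem:commit}, if $i$ decides for both values of $I_i$, then its two decisions are the parities of some $x$ and of $x^i$, and they differ. So each bit is legally decided with probability at most $\frac12$. By solution preference, a member with utilities $u_0,u_1$ for the two decisions expects at most $(u_0+u_1)/2$. This is what it expects when everyone follows the protocol.
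\end{proof}

\section{Discussion}
\label{sec:discussion}

The recurrence shows why the number of values matters. A value held by exactly one agent must win. The coalition could exploit this by claiming its favorite value exactly once, which succeeds whenever the honest agent holds something else. The inequality $c_2\ge0$ says that this event has probability at most $p$.

\paragraph{An equilibrium need not be guarded.}
Take $K_{2,3}$ with sides $\{a_1,a_2\}$ and $\{b_1,b_2,b_3\}$, and uniform input bits. Let the endpoints of a link exchange all the inputs they know: on $a_1b_1$ and $a_2b_3$ in round $0$, on $a_1b_2$ and $a_2b_2$ in round $1$, and on $a_1b_3$ and $a_2b_1$ in round $2$. Everyone learns all inputs. Two neighbors of any agent $i$ are at distance $2$ in $G-i$, so in these rounds a neighbor is a knower of $i$ only after its own link to $i$ has been used. This is therefore an RIS algorithm, and it yields an equilibrium.

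Now let $a_1$ also send $I_{b_2}$ to $b_1$ in round $2$, and let $b_1$ ignore it. The protocol remains an equilibrium, but a knower of $b_1$ has sent it an unpredictable message. Here one can simply delete the message. In general, however, an agent might relay such a message and only later check it against what non-knowers say. We do not know whether this can always be avoided.

\paragraph{A weaker reading of RIS.}
One could count information as new only if it lets the coalition steer the XOR. Resilience would then mean that no behavior of $V\setminus\{i\}$ makes $i$ accept vectors of the same parity for both values of $I_i$. With this weaker notion of RIS, Theorem~\ref{thm:iff} holds without the word ``guarded''. The last paragraph of its proof uses only this property.

Conversely, run any deterministic equilibrium, then flood the inputs, and let each agent accept the vector only if its parity equals the agent's decision. A behavior that makes $i$ accept parity $v$ for both of its inputs also makes it decide $v$ for both. A coalition that holds and prefers $v$ would thereby raise its expected utility from $\frac12$ to $1$, which is impossible.

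\medskip
We leave two questions open.
\begin{itemize}
\item Does every network with a deterministic $(n-1)$-resilient equilibrium have a guarded one?
\item Can parallel copies give the randomized version of the equivalence, asked for in \cite{AHJS}?
\end{itemize}

\end{document}
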